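# Convergence of Minimax Optimization over Infinite-Dimensional Spaces without Inner Products: Sharp Rates and a Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idealized adversarial training is a minimax problem over spaces of continuous functions and probability measures, neither of which carries a natural inner product. We analyze a simultaneous gradient scheme that needs none, the conditional gradient descent-ascent. For bilinear objectives it is Brown's fictitious play. We show that its duality gap is controlled by a discrete Hilbert transform. This gives the dimension-free rate $O(1/\log N)$ for smooth convex-concave problems over Hilbert spaces, spaces of continuous functions, and dominated families of probability measures. The rate is optimal for every choice of step sizes, and for bilinear problems in Hilbert space the worst-case gap is $(\pi+o(1))/\log N$. We also characterize the pairs of bounded convex sets, in arbitrary Banach spaces, on which the scheme converges uniformly. As a special case, fictitious play finds an $\varepsilon$-equilibrium of any zero-sum game with $n$ rows in $n^{O(1/\varepsilon)}$ rounds. The classical guarantee of Robinson and Shapiro is exponential in $n$.

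## 1 Introduction

Generative adversarial networks (GANs) and unsupervised domain adaptations (UDAs) are trained by letting two players take gradient steps against each other. Furuya et al. (2023) modeled both as minimax problems over continuous functions and probability measures. They equipped these spaces with auxiliary inner products and proved that the resulting simultaneous gradient descent converges. They then interpreted the gradient penalty and the spectral normalization as sufficient conditions for convergence.

Two questions remain. Does simultaneous training converge without the auxiliary inner products? Which restrictions on the players are necessary as well as sufficient?

The inner products enter the update of Furuya et al. only through a quadratic proximal term. If that term is deleted and the step is damped by averaging, one obtains the *conditional gradient descent-ascent*. It involves no norm, regularizer or tuning parameter. For minimization it is the Frank–Wolfe method, whose rate is the same in every Banach space.

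For minimax problems much less is known, even in finite dimensions. On matrix games the scheme is fictitious play (Brown, 1951), for which the general bound on the number of rounds is exponential in the size of the matrix. For general smooth convex-concave objectives, to our knowledge, no rate has been proved.

We answer both questions for this scheme. The main idea is to compare each iterate with all earlier ones, giving lag $\ell$ a weight of order $\ell^{-2}$. On one side of the resulting inequality, the duality gap is multiplied by $\log N$. On the other side, the weights combine into the kernel $1/(j-m)$ of the Hilbert transform.

**Contributions**

- **(A)** We prove an $O(1/\log N)$ bound on the duality gap of the last iterate, with no compactness or strong convexity (Theorems 6 and 8, Proposition 11). No step-size rule improves it. For bilinear problems in Hilbert space we determine the optimal constant, which is $\pi$ (Theorem 9).
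- **(B)** We show that uniform convergence holds exactly when the strategy sets do not contain arbitrarily long copies of the game "name the larger number" (Theorem 10). This gives a necessary and sufficient form of the stabilization conditions (Section 6.3).
- **(C)** We show that fictitious play, with arbitrary tie-breaking, reaches any fixed accuracy in a number of rounds polynomial in the size of the game (Corollary 12).

## 2 Related Work

Robinson (1951) proved that fictitious play converges in zero-sum matrix games. Shapiro (1958) extracted from her proof the rate $O(N^{-1/(n+n'-2)})$ for $n\times n'$ matrices. Danskin (1981) treated continuous games on compact sets. Daskalakis and Pan (2014) showed that, with adversarial tie-breaking, the rate can be as slow as $N^{-1/n}$. This rules out a bound polynomial in both $n$ and $1/\varepsilon$, but leaves open the dependence on $n$ at fixed accuracy. Faster rates are known for diagonal matrices (Abernethy et al., 2021) and in continuous time (Harris, 1998; Hofbauer and Sorin, 2006).

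The nonlinear scheme is the generalized fictitious play of Hammond (1984). Gidel et al. (2017) obtained rates for strongly convex-concave objectives with weak coupling, and for strongly convex sets. Hough (2025) proved asymptotic convergence for monotone $C^1$ operators on compact sets in finite dimensions. Methods that use a suitable proximal geometry have polynomial rates (Nemirovski, 2004; Furuya et al., 2023). Lower bounds for general first-order methods are studied by Guzmán and Nemirovski (2015) and Kornowski and Shamir (2024). Our lower bounds concern the narrower class in Definition 4.

The obstruction in (B) goes back to the double limit criterion of Grothendieck (1952). Hanneke et al. (2021) related it to the minimax theorem, and Assos et al. (2023) used it to analyze algorithms of double oracle type. Two ingredients of our proofs have classical counterparts:

- For Banach spaces, growth $o(\log N)$ of vector-valued Hilbert matrices is known to characterize superreflexivity (see Pisier, 2016).
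- Our extremal example is the familiar Fourier factorization of a triangular sign matrix (Kwapień and Pełczyński, 1970; Mathias, 1993).

The new ingredient is the inequality that links the dynamics to the Hilbert transform.

## 3 Preliminary

All spaces are real. For a compact Hausdorff space $X$, the space $\mathcal C(X)$ carries the supremum norm, $\mathcal M(X)$ carries the total variation norm, and $\mathcal P(X)\subset\mathcal M(X)$ is the set of probability measures. We write $\lambda_n=\sum_{k=1}^n1/k$. The letter $C$ denotes universal constants.

**Hilbert transform.** For vectors $a_1,\dots,a_n$, set
$$(\mathsf Ha)_j=\sum_{m\ne j}\frac{a_m}{j-m},\qquad 1\le j\le n.$$
For every seminorm induced by a semi-inner product, Hilbert's inequality states that
$$\sum_j\|(\mathsf Ha)_j\|^2\le\pi^2\sum_m\|a_m\|^2. \tag{1}$$
For scalars and $1<p<\infty$, M. Riesz's inequality gives
$$\|\mathsf Ha\|_{\ell_p}\le 2p^*\|a\|_{\ell_p},\qquad p^*=\max\{p,p/(p-1)\}. \tag{2}$$
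The sharp constant is $\pi\cot(\pi/2p^*)\le 2p^*$ (Bañuelos and Kwaśnicki, 2019).

**Factorization.** The following theorems are used only in Section 6. See Pisier (2012) for (F1) and Diestel et al. (1995, Chapters 11 and 14) for (F2) and (F3).

- **(F1)** (Grothendieck) A bilinear form of norm at most one on $\mathcal C(X)\times\mathcal C(Y)$ satisfies $|A(u,v)|\le K_G\|u\|_{L^2(\rho)}\|v\|_{L^2(\rho')}$ for some probability measures $\rho,\rho'$, where $K_G<1.79$. (Pisier, Haagerup) On matrices with the spectral norm, the analogous bound holds with a universal constant and two Hilbertian seminorms dominated by that norm.
- **(F2)** (Maurey) If a Banach space $V$ has finite cotype, there are $r\in[2,\infty)$ and $K<\infty$ such that each operator $T:\mathcal C(X)\to V$ satisfies $\|Tu\|\le K\|T\|\|u\|_{L^r(\rho)}$ for some probability measure $\rho$.
- **(F3)** (Maurey–Pisier) Otherwise, for every $n$ there are $a_1,\dots,a_n\in V$ with $\frac12\max_i|t_i|\le\|\sum_it_ia_i\|\le\max_i|t_i|$ for all $t\in\mathbb R^n$.

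Let $S_1,S_2$ be nonempty convex subsets of the unit balls of normed spaces $E_1,E_2$. Two quantities govern our analysis.

**Definition 1.** The *Hilbert index* of a bilinear form $A$ on $E_1\times E_2$ is
$$h_N(A)=\sup\Big\{\frac1n\Big|\sum_{1\le m\ne j\le n}\frac{A(u_m,v_j)}{j-m}\Big|\ :\ n\le N,\ u_m\in S_1,\ v_j\in S_2\Big\}.$$
We set $h_N(S_1,S_2)=\sup_{\|A\|\le1}h_N(A)$.

Trivially $h_N(S_1,S_2)\le2\lambda_N$.

**Definition 2.** A *ladder* of length $n$ and margin $\theta>0$ consists of a bilinear form with $\|A\|\le1$, points $u_1,\dots,u_n\in S_1$ and $v_1,\dots,v_n\in S_2$, and a number $c$, such that
$$A(u_m,v_j)\ge c+\theta\quad(j\ge m),\qquad A(u_m,v_j)\le c-\theta\quad(j<m).$$

## 4 Problem Setting

Following Chu et al. (2019), Furuya et al. (2023) write the UDA as
$$\min_{(\psi,\mu)}\ \max_{\varphi}\ R(\psi,\mu)+\int\varphi\,d\mu-J^\star_{\nu_0}(\varphi). \tag{3}$$
Here $\psi$ is a predictor, $\mu$ a distribution and $\varphi$ a critic. The term $R$ is the source risk, and $J^\star_{\nu_0}$ is the conjugate of a discrepancy from the target $\nu_0$. The GAN is the case $R=0$.

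With $x=(\psi,\mu)$ and $y=\varphi$, problem (3) is an instance of
$$\min_{x\in S_1}\max_{y\in S_2}\mathcal K(x,y).$$
We give $E=E_1\times E_2$ the maximum of the two norms, and put $S=S_1\times S_2$. The quality of $z=(x,y)\in S$ is measured by the duality gap
$$\operatorname{Gap}(z)=\sup_{v\in S_2}\mathcal K(x,v)-\inf_{u\in S_1}\mathcal K(u,y).$$

## 5 Minimax Analysis

We first define the scheme. Sections 5.1 and 5.2 give upper bounds, and Section 5.3 gives their converses.

**Assumption 3.** $\mathcal K$ is differentiable near $S$, convex in $x$ over $S_1$, and concave in $y$ over $S_2$.

Let $F(z)=(d_x\mathcal K(z),-d_y\mathcal K(z))\in E^*$. For $z=(x,y)$ and $s=(u,v)$ in $S$, Assumption 3 gives $\mathcal K(x,v)-\mathcal K(u,y)\le\langle F(z),z-s\rangle$. Hence
$$\operatorname{Gap}(z)\le G(z):=\sup_{s\in S}\langle F(z),z-s\rangle,\qquad \langle F(z)-F(s),z-s\rangle\ge0. \tag{4}$$

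**Definition 4.** Given $z_1=s_1\in S$, the *conditional gradient descent-ascent* is
$$s_{n+1}\in\operatorname*{argmin}_{s\in S}\langle F(z_n),s\rangle,\qquad z_{n+1}=z_n+\frac1{n+1}(s_{n+1}-z_n), \tag{5}$$
with ties broken arbitrarily. Write $s_n=(u_n,v_n)$. A *hull method* computes $s_{n+1}$ in the same way, but may take any
$$z_{n+1}\in\operatorname{conv}\{u_1,\dots,u_{n+1}\}\times\operatorname{conv}\{v_1,\dots,v_{n+1}\}.$$

Hull methods include arbitrary step sizes in $[0,1]$, separate time scales for the two players, line search, and fully corrective updates.

**Assumption 5.** The minimizers in (5) exist.

This holds when $S$ is weakly compact. Otherwise the $n$-th linear problem may be solved to accuracy of order $n^{-3}$, which changes only the constants (Appendix A).

### 5.1 Bilinear setting

For a bilinear objective, (5) is fictitious play: each player responds optimally to the average past play of the other. The next theorem involves no norm.

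**Theorem 6.** Let $\mathcal K=A$ be bilinear with $|A|\le1$ on $S$, and let Assumption 5 hold. For $N\ge2$, the iterates (5) satisfy
$$\operatorname{Gap}(z_N)\le\frac{(1+1/N)\,h_{N+1}(A)+2}{\log N}.$$
If $h=\sup_nh_n(A)$ is finite, then also
$$\operatorname{Gap}(z_N)\le\frac h{\log N}+\frac{C(h+1)}{\log^2N}.$$

*Proof.* See Appendix A.

### 5.2 Convex-concave setting

For nonlinear objectives we use two levels of smoothness.

**Assumption 7.** There is $L>0$ such that, for all $z,z'\in S$:

- (i) $\|F(z)\|\le L$ and $\|F(z)-F(z')\|\le L\|z-z'\|$.
- (ii) $\mathcal K$ is $C^2$ near $S$, $\|DF(z)\|\le L$, and $\|DF(z)-DF(z')\|\le L\|z-z'\|$.

**Theorem 8.** Let Assumptions 3, 5 and 7(i) hold, let $z_N$ be given by (5), and let $N\ge2$.

1. If $E_1$ and $E_2$ are inner product spaces, then
$$\operatorname{Gap}(z_N)\le G(z_N)\le\frac{40L}{\log N}.$$
2. If $E_1$ and $E_2$ are arbitrary and Assumption 7(ii) also holds, then
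$$\operatorname{Gap}(z_N)\le G(z_N)\le\frac{CL\,\big(1+h_N(S_1,S_2)\big)}{\log N}.$$

*Proof.* See Appendix B.

The iteration does not depend on the norms, so they may be chosen afterwards to optimize the bound. The proof of the first part uses only that $F$ is monotone and satisfies Assumption 7(i). It therefore also bounds $G(z_N)$ for the variational inequalities considered by Hammond.

### 5.3 Optimality and characterization

**Theorem 9.** For every $N\ge2$ there are polytopes $S_1,S_2$ in the unit ball of $\ell_2$, and a starting point, such that every hull method applied to $\mathcal K(x,y)=\langle x,y\rangle$ has
$$\operatorname{Gap}(z_N)\ge\frac\pi{\log N+C}.$$
The same holds in $\mathcal C([0,1])$, with $\pi/2$ in place of $\pi$, for a bilinear form of norm at most one.

*Proof.* See Appendix C.

By (1), $h_N(A)\le\pi$ for forms of norm at most one on Hilbert balls. Theorems 6 and 9 thus identify the worst-case gap of fictitious play over convex subsets of these balls as
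$$\frac{\pi}{\log N}+O\Big(\frac1{\log^2N}\Big).$$
No hull method improves even the leading constant.

We now come to the characterization. A *subproblem* of $(S_1,S_2)$ is a minimax problem posed on nonempty convex subsets of $S_1$ and $S_2$, together with a starting point.

**Theorem 10.** For any $S_1,S_2$ as in Section 3, the following are equivalent.

- (a) There are $\varepsilon_N\to0$ such that (5) satisfies $\operatorname{Gap}(z_N)\le L\varepsilon_N$ on every subproblem obeying Assumptions 3, 5 and 7.
- (b) There are $\varepsilon_N\to0$ and a hull method with $\operatorname{Gap}(z_N)\le\varepsilon_N$ on every subproblem whose sets are polytopes and whose objective is bilinear of norm at most one.
- (c) For each $\theta>0$, the ladders of margin $\theta$ have bounded length.
- (d) $h_N(S_1,S_2)=o(\log N)$.

*Proof.* See Appendix D.

Thus, whenever any hull method converges uniformly on bilinear problems, the plain scheme (5) converges uniformly on all smooth convex-concave problems.

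## 6 Examples of Strategy Sets and Objective Functions Satisfying the Convergence Condition

### 6.1 Strategy sets

**Proposition 11.** The following bounds hold for every $N$, and also with the two players exchanged.

1. If $E_1$ is an inner product space, then $h_N(S_1,S_2)\le\pi$.
2. If $E_1=\mathcal C(X)$ and $E_2=\mathcal C(Y)$, then $h_N(S_1,S_2)\le\pi K_G$. If both are spaces of matrices with the spectral norm, then $h_N(S_1,S_2)\le C$.
3. If $E_1=\mathcal M(X)$ and $S_1\subset\{\mu\in\mathcal P(X):\mu\le\mu_u\}$ for a finite measure $\mu_u$, then $h_N(S_1,S_2)\le2e\max\{2,\log\mu_u(X)\}$.
4. If $E_1=\mathcal C(X)$ and $E_2^*$ has finite cotype, then $h_N(S_1,S_2)$ is bounded by a constant depending only on $E_2$.

*Proof.* See Appendix E.

The set in the third part is the one chosen by Furuya et al. Taking $\mu_u$ to be the counting measure on $n$ points gives matrix games.

**Corollary 12.** Consider a finite zero-sum game with payoffs in $[-1,1]$, in which one of the players has at most $n$ pure strategies, where $n\ge8$. For any first moves and any tie-breaking, simultaneous fictitious play satisfies
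$$\operatorname{Gap}(z_N)\le\frac{12\log n}{\log N}\qquad(N\ge2).$$
In particular, the gap is at most $\varepsilon$ for all $N\ge n^{12/\varepsilon}$.

*Proof.* Theorem 6 and Proposition 11(3) bound the numerator by $4e\log n+2\le12\log n$. ∎

When one player ranges over a ball of continuous functions, there is a dichotomy.

**Corollary 13.** Let $X$ be infinite, and let $S_1,S_2$ be the unit balls of $\mathcal C(X)$ and of a Banach space $E_2$. If $E_2^*$ has finite cotype, Theorem 10(a) holds with $\varepsilon_N=O(1/\log N)$. Otherwise no hull method converges uniformly, even on bilinear subproblems.

*Proof.* See Appendix E.

So uniform convergence holds on the balls of $\mathcal C(X)\times\mathcal C(X)$ and fails on those of $\mathcal C(X)\times\mathcal M(X)$.

### 6.2 Objective functions for GANs and UDAs

**Example 14 (UDA).** In (3), let $J^\star_{\nu_0}(\varphi)=\int k(\varphi)\,d\nu_0$, with $k$ convex and $C^3$ near $[-1,1]$. Let $\|\varphi\|_\infty\le1$ and $\mu\le\mu_u$. Let $\psi$ range over a convex subset of the unit ball of $\mathcal C(X)$ or of a reproducing kernel Hilbert space (RKHS).

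Suppose that $R$ is jointly convex and has bounded derivatives up to order three. The derivative bounds hold for the regularized squared loss of Furuya et al., which is a continuous cubic polynomial on the product of the RKHS and $\mathcal M(X)$.

A bilinear form splits into a $(\psi,\varphi)$ part and a $(\mu,\varphi)$ part, and the Hilbert index is subadditive. Theorem 8 and Proposition 11 therefore give
$$\operatorname{Gap}(z_N)\le\frac{CL\,(1+\log\mu_u(X))}{\log N}.$$

**Example 15 (GAN).** Let $X$ be a compact subset of the unit ball of $\mathbb R^d$. The objective $\int\varphi\,d(\mu-\nu_0)$ is bilinear on $(\mathcal P(X)-\nu_0)\times\mathcal F$, where $\mathcal F$ is the class of critics. We place no restriction on $\mu$.

- (a) If $\mathcal F$ is the unit ball of an RKHS whose kernel is bounded by one, the gap is $O(1/\log N)$.
- (b) If $\mathcal F$ consists of the $1$-Lipschitz functions bounded by one, the gap is $O(d\log\log N/\log N)$.
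- (c) Let $\mathcal F$ be the unit ball of $\mathcal C(X)$, with $X$ infinite and $\nu_0$ a point mass. For every $N$ there is a subproblem on which every hull method has gap at least $1$ after $N$ steps.

These claims are verified in Appendix E.

### 6.3 Interpretations of the analysis

On a ladder, each player can always defeat the whole history of the other by moving one rung up. Training then makes no progress, although the objective is bilinear and every response is optimal. Theorem 10 says that this is the only obstruction to uniform convergence of (5).

Furuya et al. associate the gradient penalty with an RKHS norm on the critic, and the spectral normalization with a Lipschitz bound. Example 15 shows that each restriction removes long ladders, whereas bounding the values of the critic does not. Proposition 11(3) shows that one may restrict the generator instead. The cost is then logarithmic in the density bound.

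## 7 Conclusion

We bounded the duality gap of the conditional gradient descent-ascent by a Hilbert transform. This yields its sharp dimension-free rate, a necessary and sufficient condition for uniform convergence, and a polynomial bound for fictitious play at fixed accuracy.

We have not determined the optimal exponent in Corollary 12, or whether Assumption 7(ii) can be dropped from Theorem 10. The nonconvex-concave setting is not covered.

# Appendix

## A Proof of Theorem 6

We begin with a lemma shared with Appendix B. Put $z_0=z_1$ and
$$U_n=nF(z_n),\qquad g_n=U_n-U_{n-1},\qquad\Gamma_n=nG(z_n).$$
Thus $U_0=0$ and $\Gamma_0=0$. By (5), $nz_n=s_1+\dots+s_n$.

**Lemma 16.** For $0\le i<t$, let $\bar s_{i,t}=\frac1{t-i}\sum_{m=i+1}^ts_m$. Then
$$\Gamma_t-\Gamma_i\le\sum_{j=i+1}^t\langle g_j,\ \bar s_{i,t}-s_{t+1}\rangle. \tag{6}$$

*Proof.* We have $\Gamma_t=\langle U_t,z_t-s_{t+1}\rangle$ and $\Gamma_i\ge\langle U_i,z_i-s_{t+1}\rangle$. Hence
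$$\Gamma_t-\Gamma_i\le\langle U_t,z_t\rangle-\langle U_i,z_i\rangle-\langle U_t-U_i,s_{t+1}\rangle.$$
Substituting $\bar s_{i,t}=(tz_t-iz_i)/(t-i)$ and expanding gives
$$\langle U_t-U_i,\bar s_{i,t}\rangle-\langle U_t,z_t\rangle+\langle U_i,z_i\rangle=\frac{ti}{t-i}\langle F(z_t)-F(z_i),z_t-z_i\rangle.$$
This is nonnegative by (4). Since $U_t-U_i=\sum_{j=i+1}^tg_j$, the lemma follows. ∎

An error $\epsilon_t$ in the $t$-th linear problem adds $t\epsilon_t$ to the right side of (6). Below, the weights attached to a given $t$ sum to at most one. The total effect on each weighted sum is therefore at most $\sum_tt\epsilon_t$, which justifies the remark after Assumption 5.

*Proof of Theorem 6.* In the bilinear case $g_j=F(s_j)$ and $\langle F(s),s\rangle=0$. So (6) becomes
$$\Gamma_t-\Gamma_i\le\sum_{j=i+1}^t\big[A(u_j,v_{t+1})-A(u_{t+1},v_j)\big]. \tag{7}$$
Let $\Delta_k=\sup_{a\ge0}(\Gamma_{a+k}-\Gamma_a)$. By (7), $\Delta_k\le2k$.

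Fix $a\ge0$ and $b=a+n$. Set $\gamma_t=\Gamma_t-\Gamma_a$ for $t\ge a$, and $\gamma_t=0$ for $t<a$. Apply (7) with $i=\max\{t-\ell,a\}$, multiply by $1/(\ell(\ell+1))$, and sum over $\ell\ge1$ and $a<t\le b$.

On the left, $\gamma_t$ receives the coefficient
$$1-\sum_{\ell\le b-t}\frac1{\ell(\ell+1)}=\frac1{b-t+1}.$$
On the right, the term $(j,t)$ appears exactly when $\ell\ge t+1-j$, so its total weight is $1/(t+1-j)$. Therefore
$$\sum_{k=0}^{n-1}\frac{\gamma_{b-k}}{k+1}\le\sum_{a<j<m\le b+1}\frac{A(u_j,v_m)-A(u_m,v_j)}{m-j}\le(n+1)\,h_{n+1}(A).$$
Using $\gamma_{b-k}\ge\gamma_b-\Delta_k$ and taking the supremum over $a$, we obtain
$$\lambda_n\Delta_n\le(n+1)\,h_{n+1}(A)+\sum_{k=1}^{n-1}\frac{\Delta_k}{k+1}. \tag{8}$$
The last sum is at most $2n$. Since $\operatorname{Gap}(z_N)\le\Delta_N/N$ and $\lambda_N\ge\log N$, the first claim follows.

If $h<\infty$, the same estimate gives $\Delta_k\le(2h+2)k/\lambda_k$. The last sum in (8) is then at most $C(h+1)n/\log n$, which proves the second claim. ∎

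## B Proof of Theorem 8

**Lemma 17.** Under Assumptions 3, 5 and 7(i),
$$G(z_N)\log N\le\frac{\Sigma}{2N}+30L,\qquad\text{where }\ \Sigma=\sum_{1\le j\ne m\le N}\frac{\langle g_j,s_m\rangle}{j-m}.$$

*Proof.* We have
$$g_j=F(z_{j-1})+j\big(F(z_j)-F(z_{j-1})\big),\qquad z_j-z_{j-1}=\frac{s_j-z_{j-1}}j. \tag{9}$$
Hence $\|g_j\|\le3L$, and (6) gives $\Gamma_t-\Gamma_i\le6L(t-i)$. Let $w_\ell=1/((\ell+1)(\ell+2))$. Multiply (6) by $w_{t-i}$ and sum over $0\le i<t\le N$.

*Left side.* The coefficient of $\Gamma_t$ is $\frac1{N-t+2}-\frac1{t+2}$. Since $0\le\Gamma_N\le6LN$, the left side is
$$\sum_{k=0}^N\frac{\Gamma_{N-k}-\Gamma_k}{k+2}\ge\sum_{k=0}^N\frac{\Gamma_N-12Lk}{k+2}\ge\Gamma_N\log N-18LN.$$

*Right side.* It equals $\sum_{j\le N,\,m\le N+1}(P_{jm}-Q_{jm})\langle g_j,s_m\rangle$, where $P$ comes from $\bar s_{i,t}$ and $Q$ from $s_{t+1}$. For $j,m\le N$, put $a=\min\{j,m\}$ and $b=\max\{j,m\}$. Telescoping twice gives
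$$P_{jm}=\sum_{i=0}^{a-1}\sum_{t=b}^N\frac{w_{t-i}}{t-i}=\frac12\Big[\frac1{b-a+1}-\frac1{b+1}-\frac1{N+2-a}+\frac1{N+2}\Big],$$
while $P_{j,N+1}=0$. Also $Q_{jm}=0$ for $m\le j$, and
$$Q_{jm}=\sum_{i=0}^{j-1}w_{m-1-i}=\frac1{m-j+1}-\frac1{m+1}\qquad(m>j).$$
Thus, for $j,m\le N$,
$$P_{jm}-Q_{jm}=\frac{\pm1}{2(|j-m|+1)}+r_{jm},\qquad|r_{jm}|\le\frac1{2(b+1)}+\frac1{2(N+2-a)},$$
with the plus sign exactly when $m\le j$.

We replace this kernel by $1/(2(j-m))$ off the diagonal and by zero on it. The absolute changes sum to at most $4N$:

- The terms $r_{jm}$ contribute at most $2N$.
- The off-diagonal main terms contribute at most $N\sum_{k\ge1}\frac1{k(k+1)}=N$.
- The diagonal and the column $m=N+1$ contribute at most $N/2$ each.

As $|\langle g_j,s_m\rangle|\le3L$, the right side is at most $\Sigma/2+12LN$. Dividing by $N$ proves the lemma. ∎

*Proof of Theorem 8(1).* Applying (1) in $E_1$ and in $E_2$ gives $\Sigma\le2\pi\cdot3LN$. Lemma 17 yields the claim, because $3\pi+30<40$. ∎

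*Proof of Theorem 8(2).* Write $h=h_N(S_1,S_2)$. It suffices to show that $\Sigma\le CLN(1+h)$.

First, we linearize. Put $J_j=DF(z_{j-1})$, $b_j=F(z_{j-1})-J_jz_{j-1}$ and $T_j(s)=b_j+J_js$. By (9) and Assumption 7(ii),
$$\|g_j-T_j(s_j)\|\le2L/j.$$
Replacing $g_j$ by $T_j(s_j)$ therefore changes $\Sigma$ by at most $4L\lambda_N^2\le CLN$. For an affine map $T(s)=b+Js$, write $|T|=\|b\|+\|J\|$. Then
$$|T_N|\le3L,\qquad|T_{t+1}-T_t|\le8L/t.$$

Second, we treat one fixed affine map $T=b+J$, where $J$ is a linear combination of operators $DF(z)$. We claim that, for $t\le N$,
$$\Big|\sum_{j\le t}\ \sum_{m\le N,\,m\ne j}\frac{\langle T(s_j),s_m\rangle}{j-m}\Big|\le|T|\;t\,\big(2h+3+\log(N/t)\big). \tag{10}$$
The terms with $m>t$ contribute at most
$$|T|\sum_{k\le N}\frac{\min\{k,t\}}k\le|T|\,t\,\big(1+\log(N/t)\big).$$
Among the terms with $m\le t$, the constant part $b$ contributes at most $2t\|b\|$, since
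$$\sum_{m=1}^t\Big|\sum_{j\le t,\,j\ne m}\frac1{j-m}\Big|=\sum_{m=1}^t|\lambda_{t-m}-\lambda_{m-1}|\le2\sum_{m=1}^t(\lambda_t-\lambda_{m-1})=2t. \tag{11}$$
For the linear part, the symmetry of second derivatives gives
$$\langle J(u,v),(u',v')\rangle=B_1(u,u')+B_2(v,v')+A(u',v)-A(u,v'),$$
with $B_1,B_2$ symmetric and $\|A\|\le\|J\|$. On the square $j,m\le t$, the symmetric forms cancel against the odd kernel. The remaining terms equal $2\sum_{j\ne m}A(u_m,v_j)/(j-m)$, which is at most $2\|J\|\,t\,h$ in absolute value. This proves (10).

Finally, insert $T_j=T_N-\sum_{t=j}^{N-1}(T_{t+1}-T_t)$ and apply (10) to each piece:
$$\Sigma\le CLN+3LN(2h+3)+8L\sum_{t=1}^{N-1}\big(2h+3+\log(N/t)\big).$$
Since $\sum_{t\le N}\log(N/t)\le N$, this is at most $CLN(1+h)$. ∎

## C Proof of Theorem 9

We first show that a ladder can be tilted so that hull methods climb at most one rung per step. Let $\sigma_{mj}=1$ for $j\ge m$, and $\sigma_{mj}=-1$ for $j<m$.

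**Lemma 18.** Let $n=N+1$, $0<\tau\le1/(2n)$ and $0\le2\eta<\tau\theta$. Suppose that $u_0,\dots,u_n\in S_1$ and $v_0,\dots,v_n\in S_2$ satisfy
$$|A(u_m,v_j)-c-\theta\sigma_{mj}|\le\eta\qquad(0\le m,j\le n).$$
Then there is a subproblem on polytopes, with objective $A$, on which every hull method has
$$\operatorname{Gap}(z_N)\ge\theta(2-4\tau n)-2\eta.$$

*Proof.* For $1\le m,j\le n$, put
$$u'_m=(1-\tau m)u_m+\tau m\,u_0,\qquad v'_j=(1-\tau j)v_j+\tau j\,v_0.$$
Take the convex hulls of these points as strategy sets, and start at $(u_1',v_1')$. By bilinearity, $A(u'_m,v'_j)$ is within $\eta$ of $c+\theta a_{mj}$, where
$$a_{mj}=1-2\tau j(1-\tau m)\quad(j\ge m),\qquad a_{mj}=-1+2\tau m\quad(j<m).$$
For $j\ge m$, the value $a_{mj}$ decreases by at least $\tau$ when $j$ increases by one. For $m>j$, it increases by $2\tau$ when $m$ increases by one.

Suppose that $x$ and $y$ are convex combinations of points with indices at most $k$. Since $2\eta<\tau\theta$, the responses $u'_{k+1}$ and $v'_{k+1}$ are strictly better than those with larger indices. All optimal responses are therefore convex combinations of points with indices at most $k+1$.

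By induction, $z_N=(x_N,y_N)$ uses only indices at most $N$. Hence
$$\operatorname{Gap}(z_N)\ge A(x_N,v'_n)-A(u'_n,y_N)\ge\theta(2-4\tau n)-2\eta.\qquad∎$$

*Proof of Theorem 9.* Let $n=N+1$. On $[0,2\pi]$, define
$$D(\omega)=2\sum_{k=0}^n\sin\big((k+\tfrac12)\omega\big)=\frac{2\sin^2((n+1)\omega/2)}{\sin(\omega/2)}\ge0.$$
Its mean value is
$$\Lambda=\frac1{2\pi}\int_0^{2\pi}D\,d\omega=\frac2\pi\sum_{k=0}^n\frac1{k+1/2}\le\frac2\pi(\log N+C).$$
Let $\rho$ be the probability measure $D\,d\omega/(2\pi\Lambda)$. In $L^2(\rho;\mathbb R^2)\cong\ell_2$, take the unit vectors
$$u_m=(\cos m\omega,\ \sin m\omega),\qquad v_j=\big(\sin(j+\tfrac12)\omega,\ -\cos(j+\tfrac12)\omega\big).$$
The functions $\sin((k+\frac12)\omega)$, $k\ge0$, are orthogonal on $[0,2\pi]$ with squared norm $\pi$. For $0\le m,j\le n$, it follows that
$$\langle u_m,v_j\rangle=\int\sin\big((j-m+\tfrac12)\omega\big)\,d\rho=\frac{\sigma_{mj}}\Lambda.$$
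Lemma 18, with $\theta=1/\Lambda$, $\eta=0$ and $\tau=1/(nN^2)$, gives the first claim.

For the second claim, place the two coordinates of $u_m$ and $v_j$ on two disjoint closed subintervals of $[0,1]$. Extend them to continuous functions bounded by one. Let $A(u,v)=\int uv\,d\tilde\rho$, where $\tilde\rho$ places a copy of $\rho/2$ on each subinterval. Then $\|A\|\le1$, and the same argument applies with $\theta=1/(2\Lambda)$. ∎

## D Proof of Theorem 10

Theorem 8(2) gives (d) ⇒ (a). A bilinear form of norm at most one satisfies Assumption 7 with $L=2$, so (a) ⇒ (b).

**(b) ⇒ (c).** Suppose that there are arbitrarily long ladders of margin $\theta$. Fix $N$, and put $n=N+1$, $\tau=1/(8n)$ and $\eta=\tau\theta/4$.

Partition $[-1,1]$ into intervals of length at most $\eta$. In a long ladder, color each pair $m<j$ by the intervals containing $A(u_m,v_j)$ and $A(u_j,v_m)$. Ramsey's theorem provides indices $i_0<\dots<i_{2n+1}$ all of whose pairs have the same color.

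The points $u_{i_{2m}}$ and $v_{i_{2j+1}}$, $0\le m,j\le n$, satisfy the hypothesis of Lemma 18 with some center and some margin $\theta'\ge\theta$. Every hull method thus has $\operatorname{Gap}(z_N)\ge\theta$ on some subproblem. As $N$ is arbitrary, (b) fails.

**(c) ⇒ (d).** Suppose that $h_N(S_1,S_2)\ge4\theta\log N$ for infinitely many $N$. We construct arbitrarily long ladders of margin $\theta/2$.

*Step 1: many scales carry an asymmetry.* There are arbitrarily large $n$, forms with $\|A\|\le1$, and points $u_m\in S_1$, $v_j\in S_2$, such that
$$\frac1n\sum_{1\le m\ne j\le n}\frac{A(u_m,v_j)}{j-m}\ge3\theta\log n.$$
Here $n$ is unbounded because the left side, which may be taken to exceed $3\theta\log N$, is at most $2\lambda_n$.

Extend both sequences with period $n$, and set
$$\kappa(k)=\frac1n\sum_{t=1}^nA(u_t,v_{t+k}),\qquad p(\ell)=\frac1\ell\sum_{k=1}^\ell\kappa(k),\qquad q(\ell)=\frac1\ell\sum_{k=1}^\ell\kappa(-k).$$
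The periodic extension adds $|k|$ terms at lag $k$, and so changes the normalized sum above by at most $2$. Consequently
$$\sum_{\ell=1}^{n-1}\frac{p(\ell)-q(\ell)}{\ell+1}=\sum_{k=1}^{n-1}\big(\kappa(k)-\kappa(-k)\big)\Big(\frac1k-\frac1n\Big)\ge3\theta\log n-4.$$

Give the integer $\ell$ the weight $1/(\ell+1)$. The total weight is at most $\log n$, and $p-q\le2$. So the set of $\ell$ with $p(\ell)-q(\ell)\ge2\theta$ has weight at least $(\theta\log n-4)/2$. Each interval $[\ell,R\ell)$ has weight at most $\log R$. Hence, for any integer $R$ and all large $n$ in our sequence, this set contains $\ell_1<\dots<\ell_R$ with $\ell_{a+1}\ge R\ell_a$.

*Step 2: a ladder in expectation.* Let $t$ be uniform on $\{1,\dots,n\}$, and put
$$\bar u_a=\frac1{\ell_a}\sum_{k=1}^{\ell_a}u_{t+k}\in S_1,\qquad\bar v_b=\frac1{\ell_b}\sum_{k=1}^{\ell_b}v_{t+k}\in S_2.$$
Then
$$\mathbb E\,A(\bar u_a,\bar v_b)=\frac1{\ell_a\ell_b}\sum_{i\le\ell_a}\sum_{k\le\ell_b}\kappa(k-i).$$
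This is within $2/R$ of $p(\ell_b)$ if $a<b$, and within $2/R$ of $q(\ell_a)$ if $a>b$.

Pad the random array $(A(\bar u_a,\bar v_b))_{a,b\le R}$ with zeros, and let $R\to\infty$. Along a subsequence, its law on the compact metrizable space $[-1,1]^{\mathbb N\times\mathbb N}$ converges to that of an array $\xi$. The limit satisfies
$$\mathbb E\xi_{ab}=p_b\ \ (a<b),\qquad\mathbb E\xi_{ab}=q_a\ \ (a>b),\qquad p_b-q_b\ge2\theta.$$
Restricting to a subsequence of indices, we may assume that $p_b\to p$ and $q_a\to q$. Then $p-q\ge2\theta$, and
$$\lim_{b\to\infty}\mathbb E\xi_{ab}=p\ \text{ for each }a,\qquad\lim_{a\to\infty}\mathbb E\xi_{ab}=q\ \text{ for each }b. \tag{12}$$

*Step 3: a ladder for one outcome.* This step is a form of the principle that integration preserves the double limit property (cf. Krivine and Maurey, 1981).

By Mazur's lemma, a bounded sequence in a Hilbert space can be made norm convergent by replacing its $k$-th term with a finite convex combination of terms of index at least $k$. Using a weighted direct sum, countably many bounded sequences can be treated with the same coefficients. We apply this three times in $L^2$:

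1. to the columns, so that $\xi_{ab}\to\xi^+_a$ as $b\to\infty$, for each $a$;
2. to the rows, so that $\xi_{ab}\to\xi^-_b$ as $a\to\infty$, for each $b$, and $\xi^+_a\to\xi^+$;
3. to the columns again, so that $\xi^-_b\to\xi^-$.

Each operation preserves (12) and the convergences already obtained. After passing to subsequences, all these limits hold almost surely. By (12), $\mathbb E(\xi^+-\xi^-)=p-q\ge2\theta$. Hence $\xi^+-\xi^-\ge2\theta$ with positive probability.

For such an outcome, choose $a_1,b_1,a_2,b_2,\dots$ successively, each sufficiently large. Then $\xi_{a_mb_j}$ is within $\theta/4$ of $\xi^+$ for $j\ge m$, and within $\theta/4$ of $\xi^-$ for $j<m$. The inequalities of Definition 2 thus hold strictly, with margin $\theta/2$ and $c=(\xi^++\xi^-)/2$.

*Step 4: return to finite $n$.* Fix a length $k$. Let $O_M$ be the set of arrays for which some $k$ convex combinations of the first $M$ rows and some $k$ convex combinations of the first $M$ columns satisfy these strict inequalities, for some $c$.

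Each $O_M$ is open. By Step 3, some $O_M$ has positive probability under the limiting law of Step 2. By the portmanteau theorem, it also has positive probability for the array $(A(\bar u_a,\bar v_b))$, for some $R\ge M$. Since $S_1$ and $S_2$ are convex, this gives a ladder of length $k$ and margin $\theta/2$. So (c) fails. ∎

## E Proofs in Section 6

### E.1 Proof of Proposition 11

Let $\|A\|\le1$. The quantity in Definition 1 is $\frac1n|\sum_jA((\mathsf Hu)_j,v_j)|$. Exchanging the players only changes the sign of the sum.

*(1), (2).* Suppose that $|A(u,v)|\le\mathfrak p(u)$ for all $u\in E_1$ and $v\in S_2$, where $\mathfrak p$ is a Hilbertian seminorm bounded by $K$ on $S_1$. By the Cauchy–Schwarz inequality and (1),
$$\frac1n\sum_j\mathfrak p((\mathsf Hu)_j)\le\Big(\frac1n\sum_j\mathfrak p((\mathsf Hu)_j)^2\Big)^{1/2}\le\pi K.$$
In part (1), take $\mathfrak p$ to be the norm. In part (2), it is supplied by (F1).

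*(3).* Let $M=\mu_u(X)$ and $\rho=\mu_u/M$. The densities $f_m=du_m/d\rho$ satisfy $0\le f_m\le M$ and $\int f_m\,d\rho=1$. Put $r=\max\{2,\log M\}$ and $p=r/(r-1)$, so that $\int f_m^p\,d\rho\le M^{p-1}$. Jensen's inequality and (2), applied pointwise on $X$, give
$$\frac1n\sum_j\|(\mathsf Hu)_j\|\le\Big(\frac1n\sum_j\int|(\mathsf Hf)_j|^p\,d\rho\Big)^{1/p}\le2rM^{1/r}\le2er.$$

*(4).* Apply (F2) to the operator $u\mapsto A(u,\cdot)\in E_2^*$. By (2),
$$\frac1n\sum_j|A((\mathsf Hu)_j,v_j)|\le K\Big(\frac1n\sum_j\int|(\mathsf Hu)_j|^r\,d\rho\Big)^{1/r}\le2rK.\qquad∎$$

### E.2 Proof of Corollary 13

The first claim follows from Proposition 11(4) and Theorem 8(2).

If $E_2^*$ has no finite cotype, take $a_1,\dots,a_n\in E_2^*$ from (F3). The map $Qv=(\langle a_i,v\rangle)_i$ from $E_2$ to $\ell_1^n$ has norm at most one, and $\|Q^*t\|\ge\frac12\|t\|_\infty$. By separation, the image of the unit ball contains the open ball of radius $1/2$. So there are $v_j\in S_2$ with $Qv_j=e_j/3$.

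Choose distinct points $\zeta_1,\dots,\zeta_n\in X$, and functions $u_m\in S_1$ with $u_m(\zeta_j)=\sigma_{mj}$. The form $A(u,v)=\sum_iu(\zeta_i)\langle a_i,v\rangle$ has norm at most one, and $A(u_m,v_j)=\sigma_{mj}/3$. This is a ladder of length $n$ and margin $1/3$, so Theorem 10(b) fails. ∎

### E.3 Verification of Example 15

Let $A(u,\varphi)=\int\varphi\,du$. In cases (a) and (b), $|A|\le2$ on the strategy sets, so Theorem 6 applies to $A/2$.

(a) We have $|A(\mu-\nu_0,\varphi)|\le2\|\varphi\|_{\mathcal H}$. The first argument of Section E.1 gives $h_N(A)\le2\pi$.

(b) For $0<\eta\le1$, choose an $\eta$-net of $X$ with at most $(3/\eta)^d$ points. Let $\mu'$ be the image of $\mu$ under a measurable nearest-point map onto the net. Write $\mu-\nu_0=\mu'+(\mu-\mu')-\nu_0$. The three terms are bounded by Proposition 11(3), by $|A(\mu-\mu',\varphi)|\le\eta$, and by (11), respectively. Hence
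$$h_N(A)\le2e\max\{2,\ d\log(3/\eta)\}+2\eta\lambda_N+2.$$
Take $\eta=1/\lambda_N$.

(c) Let $\nu_0=\delta_\zeta$ and $n=N+1$. Choose distinct points $\zeta_0,\dots,\zeta_n$ different from $\zeta$. Choose critics $\varphi_j\in\mathcal F$ with $\varphi_j(\zeta)=0$ and $\varphi_j(\zeta_m)=\sigma_{mj}$. Then $A(\delta_{\zeta_m}-\nu_0,\varphi_j)=\sigma_{mj}$. Lemma 18, whose proof uses no norm, applies with $\theta=1$, $\eta=0$ and $\tau=1/(4n)$. ∎
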